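\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\val}{\mathsf{val}}
\newcommand{\NEXP}{\textnormal{NEXPTIME}}

\title{Settling Emptiness for Probabilistic Automata of Bounded Ambiguity\\
with Programmable Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The emptiness problem asks whether a probabilistic automaton accepts some word with probability above a given threshold.
It is undecidable in general, and decidable when the number of accepting runs per word is bounded.
However, the complexity of the bounded case has been open since the work of Fijalkow, Riveros and Worrell in 2017.
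In this paper, we determine it.
For every fixed bound $k\ge2$, inputs of size $N$ can be solved in time $N^{O(\log N)}$, and time $N^{o(\log N)}$ is impossible under the Exponential Time Hypothesis.
When the bound is finite but not fixed, the problem is \NEXP-complete.
Our main tool is a small reward machine that a single number can program to request any one of superpolynomially many label sequences.
Under the same hypothesis, this machine shows that the quasi-polynomial algorithm known since 2006 for routing with Gaussian travel times is optimal.
\end{abstract}

\section{Introduction}
Probabilistic automata describe an agent that commits to a sequence of actions and cannot observe their random effects.
The basic planning question for such an agent is \emph{emptiness}: does some sequence succeed with probability above a given threshold?
This question is undecidable \cite{Paz}, even when the number of accepting runs grows only linearly with the length of the word \cite{Daviaud}.
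In many models, however, this number is bounded.
For instance, the agent may know that one of $k$ given machines governs its task, each with deterministic state updates, without knowing which.

Fijalkow, Riveros and Worrell \cite{FRW} proved that bounded ambiguity restores decidability, and left two gaps.
For a fixed bound $k$ they placed the problem in NP, and for $k=2$ they gave a quasi-polynomial algorithm, but neither a polynomial algorithm nor evidence against one was known.
For automata that are merely finitely ambiguous, they placed the problem between PSPACE-hardness and \NEXP.
To our knowledge, both gaps have remained open.
In this paper, we close them.

\begin{center}
\begin{tabular}{lll}
\hline
Ambiguity & Bounds in \cite{FRW} & This paper\\
\hline
$2$ & quasi-polynomial time & no $N^{o(\log N)}$ algorithm under ETH\\
fixed $k\ge3$ & in NP & time $N^{O(\log N)}$, optimal under ETH\\
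finite & PSPACE-hard, in \NEXP & \NEXP-complete\\
\hline
\end{tabular}
\end{center}

Here ETH is the Exponential Time Hypothesis.
Some hypothesis is to be expected for fixed $k$, since that problem lies in NP.
The last row is unconditional.

Our constructions for fixed $k$ resemble an idea that Dohmen et al.\ \cite{Dohmen}, following Xu et al.\ \cite{Xu}, use to infer probabilistic reward machines.
To obtain a desired word from a system, they compile the request into a reward machine and let an optimal policy of the product produce the word.
The resemblance appears in both bounds.
For the algorithm, we show that a most probable word is produced by an optimal policy for one of quasi-polynomially many reward assignments.
For the matching lower bound, we build a single query machine whose requested word is selected by a real parameter in its rewards.
Copies of this machine placed in series all request the same word, although none of them can remember it, and so each copy can check one clause of a formula.
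As a by-product, we answer the question of whether most reliable paths under Gaussian travel times can be found in polynomial time \cite{NKBM,Nikolova}: under ETH they cannot.

\subsection*{Related Work}
The reduction of $k$-ambiguous emptiness to a path problem with $k$ criteria, and the use of convexity for it, come from \cite{FRW}.
That work also gives a fully polynomial approximation scheme for fixed $k$.
Multiple-environment MDPs \cite{RS,BR} and posterior-deterministic POMDPs \cite{Posterior} have a similar kind of initial uncertainty, but there the agent observes random outcomes and adapts to them.

The number of shortest paths that arise as one parameter varies in a graph with $n$ vertices is at most $n^{O(\log n)}$ \cite{Gusfield}, and can be $n^{\Omega(\log n)}$ \cite{Carstensen,MS,GR}.
Quasi-polynomial bounds for more parameters appear in \cite{GR,BFP}.
The enumeration step of our algorithm belongs to this line of work, and we do not claim it as new.
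The shape of our query machine, with three recursive copies of which the middle one is reversed, is taken from Mulmuley and Shah \cite{MS} and Gajjar and Radhakrishnan \cite{GR}.
Their graphs have many extreme paths, which defeats enumeration but does not show that a best path is hard to find.
What we add is a choice of weights that places the designated paths \emph{exactly} on a parabola, together with the reduction that this makes possible.

Splitting $v$ variables into $\sqrt v$ blocks is standard in quasi-polynomial hardness proofs \cite{MV}.
Our \NEXP{} lower bound uses the classical device of comparing two strings through a quadratic function of their numerical values \cite{Paz,BMT}.
Its usual implementation has unbounded ambiguity.
We show that finite ambiguity suffices for strings of exponential length.

\section{Probabilistic Automata of Bounded Ambiguity}
We begin with the model and the decision problem.
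All numbers in an input are rationals written in binary.

\begin{definition}[Probabilistic Automaton]
A \emph{probabilistic automaton} is a tuple $\A=(\Sigma,Q,\iota,\tau,F)$, where $\Sigma$ is a finite alphabet, $Q$ is a finite set of states, $F\subseteq Q$ is the set of accepting states, and $\iota:Q\to[0,1]$ and $\tau:Q\times\Sigma\times Q\to[0,1]$ satisfy $\sum_q\iota(q)\le1$ and $\sum_{q'}\tau(q,a,q')\le1$.
\end{definition}

Missing probability can be sent to a rejecting sink.
A run $q_0\cdots q_r$ on $w=a_1\cdots a_r$ has probability $\iota(q_0)\prod_i\tau(q_{i-1},a_i,q_i)$.
It is \emph{accepting} if this probability is positive and $q_r\in F$.
We write $\sem{\A}(w)$ for the total probability of the accepting runs on $w$.
The \emph{emptiness problem} asks, given $\A$ and $c\in[0,1]$, whether $\sem{\A}(w)>c$ for some $w$.
Throughout, $N$ is the bit length of the input and $n=|Q|$.

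\begin{definition}[Ambiguity]
An automaton is \emph{$k$-ambiguous} if no word has more than $k$ accepting runs.
It is \emph{finitely ambiguous} if it is $k$-ambiguous for some $k$.
\end{definition}

A reward-deterministic machine in the sense of \cite{Dohmen} has at most one successor for each state, label and reward.
Read over label--reward pairs, it is $1$-ambiguous, and a mixture of $k$ such machines is $k$-ambiguous.

\begin{example}
A robot is equally likely to carry either of two loads, and each corridor it takes is survived with a probability that depends on the load.
It first takes corridor $a$, with probabilities $(0.9,0.2)$, or corridor $b$, with $(0.5,0.7)$.
It then takes corridor $d$, with $(1,0.1)$.
Taken alone, $b$ is safer than $a$, at $0.6$ against $0.55$.
Yet $ad$ succeeds with probability $0.46$ and $bd$ with probability $0.285$.
Thus optimal words need not have optimal prefixes, even at ambiguity two.
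\end{example}

We use three standard constructions.
A disjoint union computes a convex combination of acceptance probabilities, and the ambiguity bounds add.
A synchronous product computes their product, and the bounds multiply.
Finally, letters can be replaced by binary codes of a fixed length, by giving each state a deterministic decoding tree of non-accepting states.
This preserves ambiguity and has polynomial cost, so our lower bounds hold over two letters.

We use ETH \cite{IP} in the following form: satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $2^{o(v)}$.

\section{An Excursus on Parametric Rewards}
The membership query machine of \cite{Dohmen} for a word $\zeta$ is a chain of states that pays a reward whenever the next letter of $\zeta$ is produced.
It serves one query, and must be rebuilt for the next.
We keep the transitions fixed and move the query into the rewards.

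\begin{definition}[Parametric Reward Machine]
A \emph{parametric reward machine} is a layered acyclic graph in which every edge $e$ has a cost
\[
c_e(\lambda)=a_e\lambda^2-2x_e\lambda+y_e,\qquad a_e,x_e,y_e\in\mathbb{Z}.
\]
The edge pays reward $-c_e(\lambda)$.
A path leads from the first layer to the last, and its cost is the sum of its edge costs.
\end{definition}

We write $x(\pi)$ for the sum of $x_e$ along a path $\pi$, and similarly for other weights.
In our machines $a(\pi)$ is the same positive number $A$ for all paths.
Hence
\begin{equation}\label{eq:min}
\min_{\lambda\in\mathbb{R}}c_\pi(\lambda)=\frac{A\,y(\pi)-x(\pi)^2}{A}.
\end{equation}
An agent that maximizes the convex function $x^2-Ay$ is therefore choosing one real number $\lambda$ and then acting optimally for the resulting additive reward.
A sum of two products is likewise a convex function of two additive quantities, namely their logarithms.

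Two difficulties remain.
First, the agent chooses $\lambda$ freely.
For a hardness proof, all values of $\lambda$ that encode a query must be equally attractive, and all others must be worse.
Second, the logarithms of transition probabilities are irrational.
For an exact algorithm, we must show that they can be rounded without losing the optimum.

\section{Compiling Queries into Machines}
This section gives the three constructions.
Their properties are proved in Section~\ref{sec:theorems}.

\subsection{Programmable Queries}
Fix $m\ge1$ and put
\[
I=\{0,\dots,2^m-1\},\qquad S=m2^m,\qquad B=16\cdot3^mS,\qquad u_j=B^{m-j}\quad(0\le j\le m).
\]
Elements of $I$ are called \emph{digits}.
For $d=(d_1,\dots,d_j)\in I^j$, let
\[
t(d)=\sum_{i\le j}u_id_i,\qquad \sigma(d)=\sum_{i\le j}d_i .
\]
Since $B>2^m$, distinct strings in $I^j$ have distinct values of $t$, and these values are multiples of $u_j$.
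The query $d\in I^m$ will be selected by setting $\lambda=t(d)$.

\begin{definition}[Programmable Query Machine]\label{def:query}
Let $\Gamma_j=\sum_{i=j+1}^m3^iu_i$.
For $0\le j\le m$ and an integer $\gamma$ with $|\gamma|\le\Gamma_j$, we define a machine $G_j(\gamma)$ in which every layer has vertex set $\{0,\dots,S\}$.
The machine $G_0(\gamma)$ has a single step, with edges $s\to s$ of cost $\lambda^2+2\gamma s\lambda$.
For $j\ge1$, the machine $G_j(\gamma)$ consists of four parts in series:
\begin{enumerate}
\item a copy of $G_{j-1}(\gamma+3^ju_j)$;
\item a copy of $G_{j-1}(0)$ with all edges reversed and their costs unchanged;
\item a \emph{digit step of level $j$}, which for each $\delta\in I$ and $s\le S-\delta$ has an edge $s\to s+\delta$ that carries the digit $\delta$ and costs $3^ju_j^2\delta^2-2\gamma su_j\delta$;
\item a copy of $G_{j-1}(-3^ju_j)$.
\end{enumerate}
\end{definition}

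The recursion is well defined because $\Gamma_{j-1}=\Gamma_j+3^ju_j$.
Every path of $G_j(\gamma)$ has $(3^{j+1}-1)/2$ edges, and the coefficient of $\lambda^2$ in its cost is $3^j$.

\begin{definition}[Faithfulness]
Every path of $G_0(\gamma)$ is \emph{faithful} to the empty string.
A path of $G_j(\gamma)$ is faithful to $(d',\delta)\in I^{j-1}\times I$ if its third part carries $\delta$ and its other three parts are all faithful to $d'$, the second being read backwards.
A path that is faithful to no string is \emph{unfaithful}.
\end{definition}

In a path faithful to $d$, every digit step of level $i$ carries $d_i$.

\subsection{Position Queries}
The second construction selects a uniformly random position in a word of exponential length.
Fix $M\ge1$ and an alphabet in which every letter has a \emph{height} in $\{0,\dots,M\}$.
A word $w_0\cdots w_{2^M-1}$ is \emph{ruled} if the height of $w_i$ is the exponent of $2$ in $i+1$, for every $i$.
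For $M=3$, the heights are $0,1,0,2,0,1,0,3$.

Let $\mathcal{D}$ be a complete deterministic automaton with initial state $q_0$, each of whose transitions carries two numbers $\kappa,\alpha\in[0,1]$.
For a given word, let $\kappa_i,\alpha_i$ be the numbers on the transition taken at position $i$.

\begin{definition}[Position Query Machine]\label{def:position}
For $0\le h\le M$, let $\mu_h$ be the distribution that gives probability $2^{h'-h}$ to each $h'\in\{0,\dots,h-1\}$ and probability $2^{-h}$ to a symbol $\bullet$.
The probabilistic automaton $P(\mathcal{D})$ has states $(q,h)$ and $(q,\bullet)$, for $q$ a state of $\mathcal{D}$ and $0\le h<M$, and an absorbing state $\top$, which is the only accepting state.
It starts in $(q_0,h)$ with $h$ drawn from $\mu_M$.
If a letter takes $\mathcal{D}$ from $q$ to $q'$ with numbers $\kappa,\alpha$, then on this letter:
\begin{itemize}
\item $(q,h)$ moves to $(q',h)$ with probability $\kappa$, if the letter has height less than $h$;
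\item $(q,h)$ moves to $(q',h')$ with probability $\kappa\mu_h(h')$, if the letter has height $h$, where $h'=\bullet$ is allowed;
\item $(q,\bullet)$ moves to $\top$ with probability $\alpha$.
\end{itemize}
\end{definition}

\subsection{Product-Based Search}
The third construction is the algorithm.
Let $\A$ be $k$-ambiguous and let $1\le j\le k$.
As in \cite{FRW}, we follow $j$ runs at once.

\begin{definition}[Run Product]
The graph $\A^{(j)}$ has a source, a sink, and vertices $(q_1,\dots,q_j,\sim)$, where $q_i\in Q$ and $\sim$ is an equivalence relation on $\{1,\dots,j\}$.
Each edge $e$ carries a vector $p_e\in(0,1]^j$; edges whose vector would have a zero entry are omitted.
\begin{itemize}
\item The source has an edge with vector $(\iota(q_i))_i$ to $(q_1,\dots,q_j,\sim)$, where $i\sim i'$ iff $q_i=q_{i'}$.
\item For each letter $a$, there is an edge with vector $(\tau(q_i,a,q_i'))_i$ from $(q_1,\dots,q_j,\sim)$ to $(q_1',\dots,q_j',\sim')$, where $i\sim'i'$ iff $i\sim i'$ and $q_i'=q_{i'}'$.
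\item If all $q_i\in F$ and $\sim$ is equality, there is an edge to the sink. These edges, and a loop at the sink, carry the all-ones vector.
\end{itemize}
For a path $\pi$, let $p(\pi)$ be the coordinatewise product of its vectors, and let $\val(\pi)=\sum_ip_i(\pi)$.
\end{definition}

The graph has $V\le(nk)^k+2$ vertices.
Let $L$ be the power of two with $V\le L<2V$, and let $D\le2^N$ be a common denominator of the probabilities of $\A$.
For each edge, compute a dyadic vector $r_e$ that is within $D^{-2L}/(10L)$ of $\ln p_e$ in every coordinate.
Each $\theta\in\mathbb{R}^j$ now turns the product into a reward machine, in which the edge $e$ pays $\langle\theta,r_e\rangle$.

Algorithm~\ref{alg} searches through these machines.
Its argument $C$ lists candidate paths of length $\ell$ between each pair of vertices.
For every $j\le k$, we call $\textsc{Search}(C,1)$ with $C[u,v]$ the set of edges from $u$ to $v$.
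We return the largest $\val(\pi)$ of a recorded path, computed exactly, or $0$ if no path is recorded.

\begin{algorithm}[ht]
\DontPrintSemicolon
$Z\gets\{r(\pi)-r(\pi') : \pi,\pi'\in C[u,v]\text{ for some }u,v\}$\;
\For{each $Z'\subseteq Z$ with $|Z'|\le j$ such that the system $\langle\theta,z\rangle=1$ $(z\in Z')$ is solvable}{
  Compute one rational solution $\theta$.\;
  For each nonempty $C[u,v]$, let $T[u,v]$ be a member $\pi$ that maximizes $\langle\theta,r(\pi)\rangle$.\;
  \eIf{$\ell=L$}{
    Record $T[\text{source},\text{sink}]$ if it is defined.\;
  }{
    For all $u,v$, let $C'[u,v]$ be the set of all defined concatenations $T[u,w]\,T[w,v]$.\;
    $\textsc{Search}(C',2\ell)$\;
  }
}
\caption{$\textsc{Search}(C,\ell)$}
\label{alg}
\end{algorithm}

\section{Running Time, Optimality, \& Completeness}\label{sec:theorems}
We now show that the search is exact, that its running time is optimal for every fixed $k\ge2$, and that emptiness for finite ambiguity is \NEXP-complete.

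\begin{theorem}\label{thm:upper}
For a $k$-ambiguous automaton $\A$, the supremum of $\sem{\A}$ is attained and can be computed exactly in time $2^{O(k^3\log^2(kN))}$.
For fixed $k$, emptiness is therefore decidable in time $N^{O(\log N)}$.
\end{theorem}
\begin{proof}
A source--sink path $\pi$ of $\A^{(j)}$ describes a word $w$ and $j$ distinct accepting runs on it.
Thus $\val(\pi)\le\sem{\A}(w)\le1$, with $\val(\pi)=\sem{\A}(w)$ when all accepting runs are listed.
Deleting a cycle decreases no coordinate of $p(\pi)$, and the loop at the sink pads short paths.
Hence $\sup\sem{\A}$ is the maximum of $\val(\pi)$ over all $j\le k$ and all source--sink paths with exactly $L$ edges.
Fix a maximizing $j$ and $\pi^*$.
Write $p^*=p(\pi^*)$, and define the probability vector $\theta^*=p^*/\val(\pi^*)$.

\emph{Rounding preserves the optimum.}
Let $\pi$ be a source--sink path with $L$ edges such that $p=p(\pi)\ne p^*$.
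For $z>0$ we have $\ln z\le2(\sqrt z-1)=(z-1)-(\sqrt z-1)^2$.
Applying this to $z=p_i/p_i^*$ gives
\[
\sum_i\theta_i^*\ln\frac{p_i}{p_i^*}
\le\frac{\val(\pi)-\val(\pi^*)-\sum_i\bigl(\sqrt{p_i}-\sqrt{p_i^*}\bigr)^2}{\val(\pi^*)}
\le-\frac14\sum_i(p_i-p_i^*)^2
\le-\frac{D^{-2L}}4,
\]
where the last step holds because all coordinates are multiples of $D^{-L}$.
Replacing $\ln p_e$ by $r_e$ changes the $\theta^*$-reward of each path by at most $D^{-2L}/10$.
So $\langle\theta^*,r(\pi)\rangle<\langle\theta^*,r(\pi^*)\rangle$.
Consequently, every source--sink path with $L$ edges that is optimal for the reward $\langle\theta^*,r\rangle$ has vector $p^*$.

\emph{The search finds such a path.}
Call $(C,\ell)$ \emph{good} if, whenever $u$ and $v$ are joined by a path with $\ell$ edges, $C[u,v]$ contains one of maximal $\theta^*$-reward.
The initial call is good.
In a good call, consider the polyhedron
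\[
\{\theta\in\mathbb{R}^j:\langle\theta,z\rangle\ge1\text{ for all }z\in Z\text{ with }\langle\theta^*,z\rangle>0\}.
\]
It contains a large multiple of $\theta^*$.
A minimal face of a nonempty polyhedron is the full solution set of some of its defining inequalities turned into equations \cite[Theorem~8.4]{Schrijver}, and at most $j$ of these equations are needed.
Hence some iteration of the loop computes a point $\theta$ of this polyhedron.
If one candidate is strictly better than another for $\theta^*$, then it is also strictly better for $\theta$.
In this iteration every $T[u,v]$ is therefore $\theta^*$-optimal.
Splitting an optimal path with $2\ell$ edges at its midpoint shows that the next call is good.
By induction, a path with vector $p^*$ is recorded.

\emph{Running time.}
Each list has at most $V+|\Sigma|$ candidates, so $|Z|\le(V+|\Sigma|)^4$.
There are at most $(|Z|+1)^k$ iterations per call, and the recursion depth is $O(\log V)$.
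Each iteration takes time polynomial in $V$, $N$ and $k$.
The bound follows from $\log(V+|\Sigma|)=O(k\log(kN))$.
\end{proof}

We turn to the matching lower bound.
The next lemma says that the programmable query machine charges faithful paths an exact quadratic, and that no value of $\lambda$ makes an unfaithful path free.

\begin{lemma}\label{lem:query}
Let $0\le j\le m$, $|\gamma|\le\Gamma_j$ and $\lambda\in\mathbb{R}$.
\begin{enumerate}
\item A path of $G_j(\gamma)$ that starts at $s$ and is faithful to $d\in I^j$ ends at $s+\sigma(d)$ and costs
\[
3^j(\lambda-t(d))^2+2\gamma s(\lambda-t(d)).
\]
Such a path exists whenever $s+\sigma(d)\le S$.
\item Every unfaithful path of $G_j(\gamma)$ costs at least $u_j^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $j$.
Both claims are immediate for $j=0$, so let $j\ge1$.

\emph{Faithful paths.}
Write $d=(d',\delta)$ and $\rho=\lambda-t(d')$.
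The first part leads from $s$ to $s+\sigma(d')$.
The second, being reversed, leads back to $s$.
The third leads to $s+\delta$, and the fourth to $s+\sigma(d)$.
All four exist if $s+\sigma(d)\le S$.
Their costs sum to
\begin{align*}
&3\cdot3^{j-1}\rho^2+2(\gamma+3^ju_j)s\rho+\bigl(3^ju_j^2\delta^2-2\gamma su_j\delta\bigr)-2\cdot3^ju_j(s+\delta)\rho\\
&\qquad=3^j(\rho-u_j\delta)^2+2\gamma s(\rho-u_j\delta).
\end{align*}
Since $\rho-u_j\delta=\lambda-t(d)$, this proves the first claim.

\emph{Unfaithful paths.}
Put $E=2S^2\Gamma_{j-1}^2$.
We have $\Gamma_{j-1}\le2\cdot3^mu_j$ and $u_{j-1}=16\cdot3^mSu_j$, so
\[
E\le u_{j-1}^2/32 .
\]
Each part of a path has a lower bound on its cost.
\begin{itemize}
\item A recursive part that is faithful to $d'$ costs at least $\frac12(\lambda-t(d'))^2-E$.
This follows from the first claim and the inequality $\rho^2+2b\rho\ge\frac12\rho^2-2b^2$, used with $|b|\le S\Gamma_{j-1}$.
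\item A recursive part that is unfaithful costs at least $u_{j-1}^2$, by induction.
\item The digit step costs at least $(u_j\delta-\gamma s)^2-\gamma^2s^2\ge-E$.
\end{itemize}
In particular, every part costs at least $-E$.
If some recursive part is unfaithful, the total is at least $u_{j-1}^2-3E$.
Otherwise, two recursive parts are faithful to distinct strings $d',d''\in I^{j-1}$.
Then $|t(d')-t(d'')|\ge u_{j-1}$, and the total is at least
\[
\tfrac12(\lambda-t(d'))^2+\tfrac12(\lambda-t(d''))^2-4E\ \ge\ \tfrac14u_{j-1}^2-4E .
\]
In both cases the cost is at least $u_{j-1}^2/8\ge u_j^2$.
\end{proof}

Copies of this machine in series share only the number $\lambda$.
This is enough to make them agree on a truth assignment.

\begin{lemma}\label{lem:parabola}
From a 3-CNF formula with $v$ variables, one can construct in time $2^{O(\sqrt v)}$ a layered acyclic graph with a source, a sink, and integer edge weights $x_e,z_e$ of $O(v)$ bits, such that
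\[
\Delta(\pi):=z(\pi)-x(\pi)^2\ \ge\ 0
\]
for every source--sink path $\pi$, with equality for some $\pi$ if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
We may assume that there are $K=O(v^3)$ clauses, all nonempty.
Let $m=\lceil\sqrt v\rceil$ and split the variables into $m$ blocks of at most $m$ variables.
Read a digit of level $i$ as an assignment to block $i$, ignoring spare bits.
A string $d\in I^m$ is then an assignment to all variables.

For each clause, take the product of $G_m(0)$ with a one-bit monitor.
The bit starts at $0$, and is set permanently to $1$ when a digit step, reversed or not, carries a digit that makes some literal of the clause true.
Enter this product at vertex $0$ with bit $0$.
Join the last-layer vertices with bit $1$ to an exit vertex by edges of cost $0$.
Finally, connect the $K$ resulting segments in series.

By Lemma~\ref{lem:query} with $\gamma=0$, a segment costs $3^m(\lambda-t(d))^2$ if it is traversed faithfully to $d$, and at least $1$ otherwise.
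So $c_\pi(\lambda)\ge0$ for all $\pi$ and $\lambda$.
If $c_\pi(\lambda)=0$, then each segment is faithful to a string $d$ with $t(d)=\lambda$.
Since $t$ is injective, this is the same string in all segments, and the monitors show that it satisfies every clause.
Conversely, a satisfying assignment $d$ has $\sigma(d)\le S$, so it gives a path of cost $0$ at $\lambda=t(d)$.

Every path has $a(\pi)=A:=K3^m$.
Put $z_e=Ay_e$.
By \eqref{eq:min}, $\Delta(\pi)=A\min_\lambda c_\pi(\lambda)$, which proves the claims about $\Delta$.
The graph has $O(K3^mS2^m)=2^{O(m)}$ edges.
As $B=2^{O(m)}$, its weights have $O(m^2)=O(v)$ bits.
\end{proof}

It remains to express $\Delta$ through a mixture of two deterministic machines.

\begin{theorem}\label{thm:eth}
Under ETH, emptiness of $2$-ambiguous probabilistic automata cannot be decided in time $N^{o(\log N)}$.
This holds even for the uniform mixture of two deterministic machines with the same transition graph.
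\end{theorem}
\begin{proof}
Take the graph of Lemma~\ref{lem:parabola}, and let $L$ now denote the common length of its source--sink paths.
Choose an integer $W\ge1$ of $O(v)$ bits with $|x_e|\le W$ and $|z_e|\le W^2$ for all $e$.
Put $R=LW$ and $\epsilon=1/(4R^2)$, and define
\[
g_e(\xi)=1+x_e\xi+\tfrac12(x_e^2-z_e)\xi^2 .
\]
Since $W\epsilon\le1/4$, we have $0<g_e(\pm\epsilon)<2$.

The alphabet of $\A$ is the edge set.
Its states are two copies of the vertex set.
Each source has initial probability $1/2$, and the two sinks are accepting.
The letter $e$ moves along the edge $e$, with probability $g_e(\epsilon)/2$ in the first copy and $g_e(-\epsilon)/2$ in the second.
Only source--sink paths have accepting runs, and each has two.

For such a path $\pi$,
\[
\prod_{e\in\pi}g_e(\xi)=1+x(\pi)\,\xi-\tfrac12\Delta(\pi)\,\xi^2+\sum_{i\ge3}b_i\xi^i .
\]
Comparing coefficients with $(1-W\xi)^{-L}$ gives $|b_i|\le R^i$.
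Averaging over $\xi=\pm\epsilon$ cancels the odd powers, so
\[
\Bigl|2^L\sem{\A}(\pi)-1+\tfrac12\Delta(\pi)\epsilon^2\Bigr|\le2(R\epsilon)^4=\epsilon^2/8 .
\]
Thus $2^L\sem{\A}(\pi)\ge1-\epsilon^2/8$ if $\Delta(\pi)=0$, and $2^L\sem{\A}(\pi)\le1-3\epsilon^2/8$ if $\Delta(\pi)\ge1$.
The threshold $2^{-L}(1-\epsilon^2/4)$ is therefore exceeded if and only if the formula is satisfiable.
The instance has size $N=2^{O(\sqrt v)}$, so time $N^{o(\log N)}$ would be time $2^{o(v)}$.
\end{proof}

The relative gap in this proof is $2^{-O(v)}$.
It follows that, under ETH, a $(1+\eta)$-approximation of the value cannot be computed in time $N^{O(1)}(1/\eta)^{o(1)}$.
The polynomial dependence on $1/\eta$ in the scheme of \cite{FRW} is thus necessary as well.

For finite ambiguity, we need the position query machine to sum over exponentially many positions while having boundedly many runs on every word, ruled or not.

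\begin{lemma}\label{lem:position}
The automaton $P(\mathcal{D})$ is $2^M$-ambiguous, and for every ruled word $w$,
\[
\sem{P(\mathcal{D})}(w)=2^{-M}\sum_{i=0}^{2^M-1}\alpha_i\prod_{i'<i}\kappa_{i'} .
\]
\end{lemma}
\begin{proof}
An accepting run passes through second components $h_1>\dots>h_r$, with $r\ge0$, and then through $\bullet$.
The word determines when each of them is left.
So the set $\{h_1,\dots,h_r\}\subseteq\{0,\dots,M-1\}$ determines the run, and there are at most $2^M$ accepting runs.
The factors contributed by the distributions $\mu$ multiply to
$2^{h_1-M}2^{h_2-h_1}\cdots2^{-h_r}=2^{-M}$, which is also the factor for $r=0$.

Suppose that $w$ is ruled and that a run enters $h$ just before a position $i$ divisible by $2^{h+1}$.
The next letter of height at least $h$ is at position $i+2^h-1$, and it has height exactly $h$.
The run therefore enters its next component just before position $i+2^h$, which is divisible by $2^h$.
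By induction, it reads position $i=2^{h_1}+\dots+2^{h_r}$ from $\bullet$, and its probability is $2^{-M}\alpha_i\prod_{i'<i}\kappa_{i'}$.
Every position arises from exactly one set.
\end{proof}

\begin{theorem}\label{thm:nexp}
Emptiness of finitely ambiguous probabilistic automata is \NEXP-complete under polynomial-time reductions.
\end{theorem}
\begin{proof}
\emph{Membership.}
This is due to \cite{FRW}, and we recall the argument.
Let $w$ have an accepting run.
At each position, consider the set of states visited there by accepting runs.
Order it by the probability of reaching each state, breaking ties in a fixed way.
If $|w|>(n+1)!$, then $w=w_1w_2w_3$ with $w_2$ nonempty and with the same ordered set $U$ before and after $w_2$.
The matrix that counts $w_2$-paths from $U$ to $U$ has no zero row or column.
It must be a permutation matrix, since otherwise the words $w_1w_2^rw_3$ would have unboundedly many accepting runs.
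So the $i$-th largest probability on $U$ does not increase across $w_2$, for every $i$.
As the order is the same, the probability of no state in $U$ increases, and $\sem{\A}(w_1w_3)\ge\sem{\A}(w)$.
It therefore suffices to guess and evaluate a word of length at most $(n+1)!$.

\emph{Hardness.}
We reduce from the following \NEXP-complete problem \cite{Boas}.
Given $m\ge1$ in unary, a finite set of square tiles with colored sides, and a distinguished tile, can the $2^m\times2^m$ grid be tiled so that adjacent sides have equal colors and the distinguished tile is in the top left corner?

Number the colors $1,\dots,b-1$.
For each tile, add a copy whose south color is $0$.
Let $M=2m$, and let the letters be pairs of a tile and a height in $\{0,\dots,M\}$.
A ruled word lists a grid row by row, and its rows end exactly at the letters of height at least $m$.
Call a word \emph{well formed} if it is ruled, starts with the distinguished tile, and satisfies the horizontal constraints.

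Well-formedness is the conjunction of $J=M+2$ conditions, each checked by a deterministic automaton of polynomial size:
\begin{itemize}
\item height $M$ occurs exactly once;
\item for each $h<M$, the subsequence of heights that are at least $h$ is a concatenation of pairs, each consisting of $h$ followed by a larger height;
\item the first tile is correct, and each letter of height less than $m$ matches its successor horizontally.
\end{itemize}
Indeed, downward induction on $h$ shows that the first two items hold exactly for ruled words.
Let $\mathsf{Check}(w)$ be the fraction of the $J$ conditions that $w$ satisfies.
It is computed by a $J$-ambiguous automaton.

For a well-formed word, define
\[
\varphi=\sum_{i=0}^{2^M-1}\mathrm{south}(w_i)\,b^{-i-1},
\qquad
\psi=\sum_{i=2^m}^{2^M-1}\mathrm{north}(w_i)\,b^{-(i-2^m)-1}.
\]
Comparing digits in base $b$, we see that $\varphi=\psi$ if and only if all vertical constraints hold and the last row has south colors $0$.
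No north color is $0$, so in that case the added tiles occur exactly in the last row.
Hence the tiling instance is solvable if and only if some well-formed word has $\varphi=\psi$.
If $\varphi\ne\psi$, then $|\varphi-\psi|\ge b^{-|w|}$.

By Lemma~\ref{lem:position}, there are finitely ambiguous automata of polynomial size whose values on well-formed words are $2^{-M}$ times $\varphi$, $\psi$, $1-\varphi$ and $1-\psi$:
\begin{itemize}
\item For $\varphi$, take $\kappa=1/b$ and $\alpha=\mathrm{south}/b$.
\item For $\psi$, take $\kappa=1$ and $\alpha=0$ up to and including the first letter of height at least $m$. Afterwards, take $\kappa=1/b$ and $\alpha=\mathrm{north}/b$.
\item For a complement, replace $\alpha$ by $1-\kappa-\alpha$ on letters of height less than $M$, and by $1-\alpha$ on letters of height $M$. These numbers are nonnegative. Only the last letter has height $M$, so the original sum and the new sum telescope to $1$ when added.
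\end{itemize}
Convex combinations and a product now give a finitely ambiguous automaton whose value on well-formed words is
\[
2^{-M}\frac{\varphi+(1-\psi)}2\cdot2^{-M}\frac{\psi+(1-\varphi)}2
=c\bigl(1-(\varphi-\psi)^2\bigr),\qquad c=2^{-2M-2}.
\]
Let $\mathsf{Main}$ be the average of this automaton and the one-state automaton with value $c\,b^{-2|w|}$.
On well-formed words,
\[
\mathsf{Main}(w)=\frac c2\Bigl(1-(\varphi-\psi)^2+b^{-2|w|}\Bigr),
\]
which exceeds $c/2$ if and only if $\varphi=\psi$.

Finally, let $\sem{\A}=(J\cdot\mathsf{Check}+\mathsf{Main})/(J+1)$, with threshold $(J+c/2)/(J+1)$.
The automaton $\A$ is finitely ambiguous and can be built in polynomial time.
A word that is not well formed has $J\cdot\mathsf{Check}\le J-1$ and $\mathsf{Main}\le1$, so it lies below the threshold.
A well-formed word exceeds the threshold if and only if $\varphi=\psi$.
\end{proof}

\section{Application to Reliable Routing}
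Lemma~\ref{lem:parabola} does not mention automata, and it applies to other nonlinear path problems.
Suppose that the edges of a graph have independent Gaussian travel times, with means $\mu_e$ and variances $\nu_e$, and that we seek the path most likely to arrive by a deadline $T$.
This probability is $\Phi\bigl((T-\mu(\pi))/\sqrt{\nu(\pi)}\bigr)$, where $\Phi$ is the standard normal distribution function.
When some path has mean below $T$, Nikolova et al.\ \cite{NKBM} find an optimal path in time $n^{O(\log n)}$ on graphs with $n$ vertices.
Later work gives approximation schemes \cite{Nikolova}.
The next result shows that the quasi-polynomial cost of an exact solution is inherent.

\begin{theorem}
Under ETH, a path of maximal on-time probability cannot be found in time $N^{o(\log N)}$, even in acyclic graphs in which every path has mean below the deadline.
The same holds for minimizing $\mu(\pi)+\sqrt{\nu(\pi)}$.
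\end{theorem}
\begin{proof}
Take the graph of Lemma~\ref{lem:parabola}, with $L$ and $W$ as in the proof of Theorem~\ref{thm:eth}.
Put $H=4LW$ and
\[
\mu_e=2W-x_e,\qquad \nu_e=H^2/L+2Hx_e+z_e,\qquad T=2LW+H .
\]
These are positive integers, since $\nu_e\ge16LW^2-8LW^2-W^2$.
Every source--sink path satisfies
\[
T-\mu(\pi)=H+x(\pi)>0,\qquad \nu(\pi)=\bigl(H+x(\pi)\bigr)^2+\Delta(\pi).
\]
So its on-time probability is at most $\Phi(1)$, and $\mu(\pi)+\sqrt{\nu(\pi)}\ge T$.
In both cases, equality holds exactly when $\Delta(\pi)=0$.
Computing $\Delta$ on an optimal path therefore decides satisfiability, and the instance has size $N=2^{O(\sqrt v)}$.
\end{proof}

\section{Conclusion}
We determined the complexity of emptiness for probabilistic automata of bounded ambiguity.
For every fixed ambiguity of at least two it is $N^{\Theta(\log N)}$, with the lower bound conditional on ETH, and for finite ambiguity it is \NEXP-complete.
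Both bounds for fixed ambiguity can be viewed as treating a desired word as the optimal behavior of a reward machine.
We did not optimize the factor $k^3$ in Theorem~\ref{thm:upper}, and the best joint dependence on $k$ and $N$ remains to be found.

\end{document}
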